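\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\step}[1]{\textbf{Step #1:} }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Apollonian clusters]{Apollonian clusters in iterated Mean Field Games with a growing horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

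\begin{abstract}
We iterate the congregation game of Graber, Matter, Morales and North in the plane, letting the time horizon vary from round to round and always selecting an equilibrium that minimizes the potential.
The $n$ players start at the integer points of a large domain, and the interaction has unit depth and a small fixed radius.
Nobody moves until the horizon exceeds $n/2\pi$.
For horizons within a bounded distance above this value and a bounded number of rounds, the sets of players who cluster together converge as $n\to\infty$, along subsequences, to disc packings that solve an explicit variational problem.
Our main result states that if the domain is a square or a curvilinear triangle and the horizon grows by a small constant in each round, then these discs are those of the Apollonian packing, and they appear at explicit times in order of decreasing size.
If first $n\to\infty$ and then $u\to\infty$, the number of clusters with more than one member at horizon $n/2\pi+u$ is asymptotic to $cu^{\alpha/2}$, where $\alpha\approx1.3057$ is the dimension of the Apollonian gasket.
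\end{abstract}

\keywords{mean field games, cluster formation, Apollonian packing}

\maketitle

\section{Introduction}

In a mean field game, each member of a large population responds to the distribution of all the others \cite{LL}.
If the coupling rewards players for being close together, one can in general guarantee a unique equilibrium only over a short time horizon.
Graber, Matter, Morales and North \cite{GMMN} studied a game of this kind, in which a player at $x$ chooses a destination $y$ and pays
\begin{equation}\label{eq:cost}
\frac{|x-y|^2}{2t}+\int\varphi_r(y-z)\,dm(z).
\end{equation}
Here $t$ is the horizon, $m$ is the distribution of destinations, and $\varphi_r\le0$ is a smooth well of radius $r$.
They iterate the game with a fixed short horizon, so that each round starts where the previous one ended.
For finitely many players on the line, they show that the fixed points consist of clusters at mutual distance at least $r$, and they prove stability when the distances exceed $r$.
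They also argue heuristically that for a very long horizon, equilibria should consist of clusters of equal size.

The simplest of these fixed points is a completely fragmented population, in which the players are evenly spaced and everyone is out of range of everyone else.
Suppose we keep iterating the game but lengthen the horizon a little in every round, so that moving gradually becomes cheaper.
When does the fragmented population give way, which groups does it form, and in what order?
The purpose of this paper is to answer this question in the plane, near the horizon at which groups first appear.

For long horizons we must choose among equilibria; in fact, staying put is always one of them.
The game with $n$ players starting at $\bx=(x_i)$ has the potential
\begin{equation}\label{eq:potential}
F_t(\bx,\by)=\frac{n}{2t}\sum_i|x_i-y_i|^2+\sum_{\{i,j\}}\varphi_r(y_i-y_j),
\end{equation}
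where the second sum is over unordered pairs of distinct players.
Every minimizer of $F_t(\bx,\cdot)$ is an equilibrium (Lemma \ref{lem:nash}), so for short horizons it is the unique equilibrium of \cite{GMMN}.
Selecting a minimizer is a standard refinement in potential games \cite{MS}; see \cite{BC} for its connection with optimal transport and \cite{CD} for a justification in some finite state mean field games.
We therefore consider the dynamical system
\begin{equation}\label{eq:system}
\begin{split}
&\bx^0 \text{ lists the $n$ points of } \Z^2\cap L\Omega,\\
&\bx^k\in\operatorname{argmin}F_{t_k}(\bx^{k-1},\cdot),\qquad k=1,2,\ldots,
\end{split}
\end{equation}
where $\Omega$ is a bounded planar domain and $L$ is large.
We call a cluster with at least two members a \emph{party}.
Our contributions are as follows.
They hold when $\varphi_r$ satisfies Assumption \ref{ass} below; in particular $\varphi_r(0)=-1$, and $r$ is small but independent of $L$.
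\begin{enumerate}
\item We identify the critical horizon $t_c=n/2\pi$. Nobody moves as long as $t_k\le t_c$ (Theorem \ref{thm:critical}).
\item For a bounded number of rounds with $0\le t_k-t_c=O(1)$, we show that as $L\to\infty$, along subsequences, each party draws its members from a disc.
The discs added in each round maximize an explicit functional over packings of the remaining region, and they do not change in later rounds (Theorem \ref{thm:packing}).
\item When $\Omega$ is a square or a curvilinear triangle and $t_k=ks$ with $s$ small, we show that these discs are exactly those of the Apollonian packing of $\Omega$.
The disc holding a fraction $a$ of the population becomes a party when the horizon passes $t_c+\kappa/a+o(1)$, for an explicit constant $\kappa$ (Theorem \ref{thm:apollonian}).
Consequently, in the limit $L\to\infty$ the number of parties obeys a power law whose exponent is half the dimension of the Apollonian gasket (Corollary \ref{cor:count}).
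\end{enumerate}

A rough calculation shows why the plane is special.
If the $N$ lattice points of a ball in $\R^d$ meet at its center, the first term of \eqref{eq:potential} increases by an amount of order $nN^{1+2/d}/t$, and the second decreases by $\binom N2$.
The powers of $N$ agree only for $d=2$, where the net change is about
\[
\frac{N^2}{2}\Big(\frac{t_c}{t}-1\Big)+\frac N2.
\]
To leading order, discs of all sizes break even at the same horizon, while every other shape still makes a loss.
The term $N/2$ breaks the tie in favor of large discs.
To turn this into a proof, we must control the arithmetic of the lattice and the positive range of the interaction, each of which can contribute at this same order $N$.

Evenly spaced initial opinions have been studied extensively in bounded confidence models on the line.
There one observes nearly evenly spaced clusters \cite{BHT}, and Hegarty and Wedin \cite{HW} prove that a periodic pattern forms when the spacing equals the confidence bound.
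The closest variational problems we know combine a quadratic transport cost with a concave function of the cluster masses \cite{BS,BPT}.
For the square root, Bourne, Peletier and Theil \cite{BPT} prove that the triangular lattice is asymptotically optimal, so again the clusters have a common size.
In our problem they occur on all scales.
Liu and Pego \cite{LP} use Apollonian packings to construct examples of potential flows related to optimal transport, but there the packing is prescribed.
We are not aware of an earlier game in which one emerges from the play.
The description of the Apollonian packing by successive largest discs is classical \cite{Mel}, and for counting its discs we rely on Oh and Shah \cite{OS}, whose theorem extends \cite{KO}.

If we read the two coordinates as opinions on two issues, then identical players with uniformly spread opinions organize into parties of very unequal size.
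In a square, a single centrist party forms first and takes a fraction $\pi/4$ of the population.
Smaller and smaller parties then form among those left out.

The rest of this introduction fixes notation and assumptions.
Section \ref{sec:structure} studies a single round and finds the critical horizon.
Section \ref{sec:asymptotic} treats the iteration and contains the main results.
Section \ref{sec:example} works out the case of a square, and Section \ref{sec:conclusion} lists some open questions.

\subsection{Notation and assumptions}

\begin{assumption}\label{ass}
The function $\varphi\in C^2(\R^2)$ is even, non-positive, and vanishes for $|z|\ge1$.
It satisfies $\varphi(z)>\varphi(0)=-1$ for $z\ne0$, and $D^2\varphi(0)=\lambda\,\mathrm{Id}$ with $\lambda>0$.
We set $\varphi_r(z)=\varphi(z/r)$, where $0<r\le r_0$ is fixed and $r_0$ is a small constant depending only on $\varphi$.
The set $\Omega\subset\R^2$ is nonempty, bounded, equal to the interior of its closure, and has a boundary of measure zero.
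\end{assumption}

An example is the normalized bump function $\varphi(z)=-\exp(1-1/(1-|z|^2))$, $|z|<1$, as in the simulations of \cite{GMMN}; it has $\lambda=2$.
We will decrease $r_0$ finitely many times.
To begin with, we require $r_0<1/168$ and
\[
\kappa:=\frac1{2\pi}-\frac{r^2}{\lambda}>0 .
\]
The letter $C$ denotes constants depending only on $\varphi$.

We label each player by its \emph{home} $i\in\Z^2\cap L\Omega$, so that $x^0_i=i$ and $n\sim L^2|\Omega|$.
A \emph{play} is any sequence satisfying \eqref{eq:system}.
Minimizers exist because $F_t(\bx,\cdot)$ is continuous and coercive, and our results hold however ties are broken.
We write $t_c=n/2\pi$ and $\tau=t/n$.

The \emph{clusters} of a configuration $\by$ are the connected components of the graph on the players in which $i$ and $j$ are adjacent when $|y_i-y_j|<r$.
Each cluster is either a party or a singleton.
For a set $A$ of $N$ players, let $\bar x_A$ be the mean of $(x_i)_{i\in A}$ and define
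\[
I_{\bx}(A)=\sum_{i\in A}|x_i-\bar x_A|^2=\frac1N\sum_{\{i,j\}\subset A}|x_i-x_j|^2 .
\]
When $x_i=i$ we write $c_A$ and $I(A)$ for these two quantities.

Discs $B(c,\rho)$ are open.
A \emph{packing} is a family of pairwise disjoint discs contained in $\Omega$, and the \emph{share} of a disc $D$ is $a(D)=|D|/|\Omega|$.

\section{Structure of solutions}\label{sec:structure}

In this section we consider one round.
We first show that a minimizer consists of very tight clusters, whatever the starting configuration may be.
We then estimate the cost of gathering a set of lattice points, and combine the two to locate the critical horizon.

\subsection{Clusters of a minimizer}

Let $\bx$ be arbitrary and let $\by$ minimize $F_t(\bx,\cdot)$.
Set $\psi=-\varphi_r$, which takes values in $[0,1]$, and $V(z)=\sum_j\psi(z-y_j)$.

\begin{lemma}\label{lem:nash}
The configuration $\by$ is an equilibrium for \eqref{eq:cost} with $m=\frac1n\sum_j\delta_{y_j}$, that is,
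\begin{equation}\label{eq:nash}
\frac{|x_i-y_i|^2}{2\tau}-V(y_i)\le\frac{|x_i-z|^2}{2\tau}-V(z)\qquad\text{for all $i$ and all } z\in\R^2 .
\end{equation}
Moreover, if $i$ is a player and $P$ is a set of $p\ge1$ players with $|y_l-y_i|\ge r$ for all $l\in P$, then
\begin{equation}\label{eq:exchange}
p\le\frac2\tau\max_{l\in P}|x_l-x_i|\,|y_l-y_i| .
\end{equation}
\end{lemma}

\begin{proof}
Moving player $i$ to $z$ changes the potential by the right side of \eqref{eq:nash}, minus the left side, minus $1-\psi(z-y_i)$.
This change is non-negative and $\psi\le1$, so \eqref{eq:nash} holds.

Now move every player of $P$ to $y_i$.
Let $\nu=p\delta_{y_i}-\sum_{l\in P}\delta_{y_l}$.
The second sum in \eqref{eq:potential} changes by
\[
-\int V\,d\nu-\frac12\iint\psi(z-z')\,d\nu(z)\,d\nu(z').
\]
The double integral is at least $p^2$, because $\psi\ge0$ and $\psi(y_l-y_i)=0$ for $l\in P$.
By minimality,
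\[
\frac{p^2}2\le\sum_{l\in P}\Big(\frac{|x_l-y_i|^2-|x_l-y_l|^2}{2\tau}+V(y_l)-V(y_i)\Big)\le\frac1\tau\sum_{l\in P}(x_l-x_i)\cdot(y_l-y_i),
\]
where the second inequality uses \eqref{eq:nash} for player $i$ with $z=y_l$.
This gives \eqref{eq:exchange}.
\end{proof}

Taking $z=x_i$ in \eqref{eq:nash}, and then $z=y_j$, we obtain
\begin{equation}\label{eq:move}
|x_i-y_i|\le\sqrt{2\tau V(y_i)},\qquad \sqrt{V(y_j)}\le\sqrt{V(y_i)}+\frac{|y_i-y_j|}{\sqrt{2\tau}} .
\end{equation}
For a set $A$ of players, define
\[
F_A(\bz)=\frac1{2\tau}\sum_{i\in A}|x_i-z_i|^2+\sum_{\{i,j\}\subset A}\varphi_r(z_i-z_j),\qquad e(A)=\min F_A .
\]
The number $F_t(\bx,\by)$ is the sum of $F_A(\by)$ over the clusters of $\by$.
Since $\varphi\le0$, we also have $F_t(\bx,\bz)\le\sum F_{A'}(\bz)$ for every $\bz$ and every partition of the players into sets $A'$.
It follows that $F_A(\by)=e(A)$ for every cluster $A$, and that
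\begin{equation}\label{eq:compare}
\sum_l e(A_l)\le\sum_l e(A'_l)
\end{equation}
whenever the $A_l$ are distinct clusters of $\by$ and the $A'_l$ partition their union.
Singletons have $e=0$, so every cluster has $e(A)\le0$.
Sending everyone to $\bar x_A$ shows that any set $A$ of $N$ players satisfies
\begin{equation}\label{eq:collapse}
e(A)\le\frac{I_{\bx}(A)}{2\tau}-\binom N2 .
\end{equation}

\begin{proposition}\label{prop:clusters}
Assume $\frac17\le\tau\le\frac16$, and let $A$ be a cluster of $\by$ with $N$ members. Then
\begin{enumerate}
\item $\bar y_A=\bar x_A$, and $|x_i-y_i|\le\sqrt{2\tau N}$ for $i\in A$;
\item $|y_i-y_j|\le\min\{2r,\,Cr^2N^{-1/2}\}$ for $i,j\in A$;
\item $e(A)\ge\frac1{2\tau}I_{\bx}(A)-\binom N2-Cr^2N$.
\end{enumerate}
\end{proposition}

\begin{proof}
\step1
The first order condition for $i\in A$ reads
\begin{equation}\label{eq:foc}
x_i=y_i+\tau\sum_{l\in A}\nabla\varphi_r(y_i-y_l).
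\end{equation}
As $\nabla\varphi_r$ is odd, summing over $i$ gives $\bar y_A=\bar x_A$.
The rest of (1) follows from \eqref{eq:move} and $V(y_i)\le N$.

\step2
Suppose some member of $A$ ends at distance at least $2r$ from $y_j$, where $j\in A$.
Following a path in the cluster, we find $i$ with $2r\le|y_i-y_j|\le3r$.
Let $P=\{l:|y_l-y_j|<r\}$.
Then $p=\#P\ge V(y_j)\ge1$, and $r\le|y_l-y_i|\le4r$ for $l\in P$.
Since $\frac14\le2\tau\le1$, \eqref{eq:move} gives
\[
|x_l-y_l|\le\sqrt{V(y_l)}\le\sqrt p+6r\qquad\text{for } l\in P\cup\{i\}.
\]
Hence $|x_l-x_i|\le2\sqrt p+16r\le3\sqrt p$ for $l\in P$.
Now \eqref{eq:exchange} yields $p\le168\,r\sqrt p$, which is impossible.
So all distances $|y_i-y_j|$ within $A$ are less than $2r$.

\step3
Let $X=I_{\bx}(A)^{1/2}$ and $Y=I_{\by}(A)^{1/2}$.
By Steps 1 and 2, $X^2\le N(\sqrt N+2r)^2\le4N^2$.
Choose $c_1>0$ such that $1+\varphi(z)\ge c_1|z|^2$ for $|z|\le2$.
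The triangle inequality gives $\sum_{i\in A}|x_i-y_i|^2\ge(X-Y)^2$, so
\begin{equation}\label{eq:XY}
e(A)+\binom N2\ge\frac{(X-Y)^2}{2\tau}+\sum_{\{i,j\}\subset A}\big(1+\varphi_r(y_i-y_j)\big)\ge\frac{X^2}{2\tau}-\frac{XY}{\tau}+\frac{c_1N}{r^2}Y^2 .
\end{equation}
Comparing with \eqref{eq:collapse}, we find $Y\le r^2X/(c_1\tau N)\le Cr^2$.
Substituting this bound into \eqref{eq:XY} proves (3).

\step4
All differences $y_i-y_l$ within $A$ have length at most $2Y\le Cr^2$.
If $r_0$ is small, they lie in a disc about the origin on which $D^2\varphi_r\ge\frac{\lambda}{2r^2}\mathrm{Id}$.
Subtracting two instances of \eqref{eq:foc}, we get
\[
(x_i-x_j)\cdot(y_i-y_j)\ge\frac{\tau\lambda N}{2r^2}|y_i-y_j|^2 .
\]
Since $|x_i-x_j|\le3\sqrt N$, this completes the proof of (2).
\end{proof}

\subsection{Sets of lattice points}

Let $A\subset\Z^2$ have $N$ elements.
Let $U_A$ be the union of the unit lattice squares centered at the points of $A$, and let $B_A=B(c_A,R)$ with $\pi R^2=N$.
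Since $U_A$ and $B_A$ have the same area,
\begin{equation}\label{eq:deficit}
I(A)+\frac N6-\frac{N^2}{2\pi}=\int_{U_A\triangle B_A}\big||x-c_A|^2-R^2\big|\,dx\ge\frac{|U_A\triangle B_A|^2}{4\pi}.
\end{equation}
The inequality holds because, for each $h>0$, the set where the integrand is at most $h$ has area at most $2\pi h$.

In particular $I(A)\ge N^2/2\pi-N/6$.
At $t=t_c$ we need this estimate with a constant smaller than $1/2\pi$ in place of $1/6$, so it just fails to suffice.
We improve it by the classical method of Poisson summation.

\begin{lemma}\label{lem:lattice}
There are absolute constants $C,c_0>0$ such that for every $A\subset\Z^2$ with $2\le N<\infty$ elements,
\begin{enumerate}
\item $I(A)\ge N^2/2\pi-CN^{3/4}$;
\item $I(A)\le N^2/2\pi+CR^{3/2}$ if $A=\Z^2\cap B(c,R)$ for some $c$ and $R$;
\item $\pi I(A)\ge\binom N2+c_0N$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step1
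Let $w(x)=(R^2-|x|^2)_+$.
Its Fourier transform is given by $\hat w(0)=\pi R^4/2$ and
\[
\hat w(\xi)=\frac{R^2J_2(2\pi R|\xi|)}{\pi|\xi|^2},\qquad\xi\ne0,
\]
where $J_2$ is the Bessel function \cite[Chapter IV]{SW}.
Thus $|\hat w(\xi)|\le CR^{3/2}|\xi|^{-5/2}$, and Poisson summation gives
\[
\Big|\sum_{i\in\Z^2}w(i-c)-\frac\pi2R^4\Big|\le CR^{3/2}\qquad\text{for all }c\in\R^2.
\]
We always have $\sum_{i\in A}|i-c|^2\ge NR^2-\sum_{i\in\Z^2}w(i-c)$, with equality when $A=\Z^2\cap B(c,R)$.
Taking $c=c_A$ and $\pi R^2=N$ proves (1).
Part (2) follows from the equality case, because $I(A)\le\sum_{i\in A}|i-c|^2$ and $NR^2-\pi R^4/2\le N^2/2\pi$.

\step2
We prove (3) for $N\ge8$.
The function $v(x)=\sqrt xJ_2(x)$ solves $v''+Qv=0$ with $Q=1-15/(4x^2)$.
Therefore $(v')^2+Qv^2$ has derivative $Q'v^2\ge0$, and its limit at infinity is $2/\pi$ by the usual asymptotics of Bessel functions.
It follows that $J_2(x)^2\le2/(3x)$ for $x\ge10$.

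Take $\pi R^2=N$, so that $2\pi R>10$, and let
\[
g(y)=\int_{\R}w(x,y)\,dx=\tfrac43(R^2-y^2)_+^{3/2}.
\]
Then $\hat g(l)=\hat w(0,l)$.
Since $\zeta(5/2)/\sqrt{15}<0.35$, Poisson summation in one variable gives, for all $h\in\R$,
\[
\sum_{j\in\Z}g(j-h)\le\frac\pi2R^4+\frac{2R^2}{\pi}\cdot\frac{\zeta(5/2)}{\sqrt{15}}\le\frac{N^2}{2\pi}+0.071N .
\]
Let $h$ be the second coordinate of $c_A$, and let $N_j$ be the number of points of $A$ in row $j$.
The squared distances from $N_j$ distinct integers to any real number sum to at least $(N_j^3-N_j)/12$.
Also $p^3/12-p\beta\ge-\frac43\beta_+^{3/2}$ for $p\ge0$ and $\beta\in\R$.
Hence
\[
I(A)+\frac N{12}-NR^2\ge\sum_j\Big(\frac{N_j^3}{12}-N_j\big(R^2-(j-h)^2\big)\Big)\ge-\sum_jg(j-h).
\]
We conclude that $I(A)\ge N^2/2\pi-0.155N$.
This suffices, because $1/2\pi>0.159$.

\step3
For $2\le N\le7$ it is enough to show $NI(A)>N^2(N-1)/2\pi$.
The number $NI(A)=\sum_{\{i,j\}\subset A}|i-j|^2$ is an integer, and by \eqref{eq:deficit} it is at least $N^3/2\pi-N^2/6$.
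The following table, whose last row is rounded up, finishes the proof.
\[
\begin{array}{c|cccccc}
N&2&3&4&5&6&7\\\hline
\lceil N^3/2\pi-N^2/6\rceil&1&3&8&16&29&47\\
N^2(N-1)/2\pi&0.64&2.87&7.64&15.92&28.65&46.80
\end{array}\qedhere
\]
\end{proof}

\subsection{The critical horizon}

\begin{theorem}\label{thm:critical}
Under Assumption \ref{ass}, the following hold for every $L$.
\begin{enumerate}
\item If $0<t\le t_c$, then $\bx^0$ is the only minimizer of $F_t(\bx^0,\cdot)$.
\item Let $t_c\le t\le n/6$, let $\by$ minimize $F_t(\bx,\cdot)$, and let $A$ be a party of $\by$ with $N$ members, all of whom start the round at home. Then $N(t-t_c)\ge c_0n/2\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (2).
Let $\beta=t_c/t\in[0.9,1]$, so that $1/2\tau=\pi\beta$.
By Proposition \ref{prop:clusters}(3) and Lemma \ref{lem:lattice}(3), if $r_0$ is small then
\[
0\ge e(A)\ge\beta\Big(\binom N2+c_0N\Big)-\binom N2-Cr^2N\ge-(1-\beta)\frac{N^2}2+\frac{c_0N}2 .
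\]
Since $1-\beta\le2\pi(t-t_c)/n$, part (2) follows.

In particular, a minimizer of $F_{t_c}(\bx^0,\cdot)$ has no parties, so it equals $\bx^0$ by Proposition \ref{prop:clusters}(1).
For $t<t_c$ we have $F_t(\bx^0,\cdot)\ge F_{t_c}(\bx^0,\cdot)$ with equality at $\bx^0$.
This proves (1).
\end{proof}

\begin{remark}
The value $t_c$ has a meaning even without our selection rule.
Let $t<t_c$ and $\bx=\bx^0$, and let $\by$ be any configuration satisfying \eqref{eq:nash}.
Choose $j$ to maximize $v=V(y_j)$.
Every player moves at most $\sqrt{2\tau v}$, and at least $v$ players end within $r$ of $y_j$.
The unit squares around their homes lie in a disc of radius $\sqrt{2\tau v}+1$, so $\sqrt{v/\pi}\le\sqrt{2\tau v}+1$.
Thus nobody moves farther than $(1-\sqrt{t/t_c})^{-1}$, however large the population is.
\end{remark}

\section{Asymptotic behavior of the iterated game}\label{sec:asymptotic}

We now let $L\to\infty$ while $t-t_c$ stays bounded.
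In this section the constants implicit in $O(\cdot)$ may depend on all the fixed data, but not on $L$.
We first treat general domains and horizons, and then specialize to obtain the Apollonian packing.

\begin{definition}\label{def:close}
A configuration $\bx$ is \emph{$\varepsilon$-close} to a finite packing $\cB$ if every player outside the parties of $\bx$ is at home, and there is a bijection $D\mapsto A_D$ from $\cB$ onto the set of parties such that for $D=B(c,\rho)$,
\[
\Z^2\cap LB(c,\rho-\varepsilon)\subset A_D\subset LB(c,\rho+\varepsilon),\qquad |x_i-Lc|\le\varepsilon L\quad\text{for }i\in A_D .
\]
We write $\bx\to\cB$ if, for each $\varepsilon>0$, this holds for all large $L$ in the sequence under consideration.
\end{definition}

\subsection{Convergence to disc packings}

The gain from forming a party of share $a$ at horizon $t_c+u$ is described by
\[
f_u(a)=ua^2-\kappa a .
\]

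\begin{lemma}\label{lem:energy}
Let $L\to\infty$ and $t-t_c\to u\in[0,\infty)$.
For each $L$, let $A$ be a set of $N$ players who start the round at home, with $N/n\to a>0$.
\begin{enumerate}
\item If $A$ is a cluster of a minimizer, then $e(A)\ge-\pi nf_u(a)+o(n)$.
\item If $A$ is the set of lattice points in a disc, then $e(A)\le-\pi nf_u(a)+o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X^2=I(A)$ and $\eta=r^2/(\lambda N)$.
We use the identity
\begin{equation}\label{eq:springs}
\min_Y\Big(\frac{(X-Y)^2}{2\tau}+\frac{Y^2}{2\eta}\Big)=\frac{X^2}{2(\tau+\eta)},
\end{equation}
in which the minimum is attained at $Y=\eta X/(\tau+\eta)$.
By Taylor's theorem, if the points $(z_i)_{i\in A}$ have diameter $o(1)$, then
\begin{equation}\label{eq:taylor}
\sum_{\{i,j\}\subset A}\big(1+\varphi_r(z_i-z_j)\big)=(1+o(1))\frac{I_{\bz}(A)}{2\eta}.
\end{equation}

In case (1), Proposition \ref{prop:clusters}(2) allows us to apply \eqref{eq:taylor} to the minimizer.
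The first inequality in \eqref{eq:XY}, together with \eqref{eq:springs} and Lemma \ref{lem:lattice}(1), gives
\[
e(A)+\binom N2\ge\frac{X^2}{2(\tau+\eta+o(1/n))}\ge\frac{N^2}{4\pi(\tau+\eta)}+o(n).
\]
In case (2), take $z_i=c_A+\frac{\eta}{\tau+\eta}(i-c_A)$.
These points have diameter $O(n^{-1/2})$, and $I_{\bz}(A)/\eta=O(n)$.
By \eqref{eq:springs}, \eqref{eq:taylor} and Lemma \ref{lem:lattice}(2),
\[
e(A)+\binom N2\le\frac{X^2}{2(\tau+\eta)}+o(n)\le\frac{N^2}{4\pi(\tau+\eta)}+o(n).
\]
Finally, $\tau=\frac1{2\pi}+\frac{u+o(1)}n$, so
\[
\frac{N^2}{4\pi(\tau+\eta)}-\binom N2=\frac N2-\frac{\pi uN^2}{n}-\frac{\pi r^2N}{\lambda}+o(n)=-\pi nf_u(a)+o(n).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:packing}
Let Assumption \ref{ass} hold and fix $K\ge1$.
Consider a sequence of plays with $L\to\infty$ whose horizons satisfy $t_k\ge t_c$ and $t_k-t_c\to u_k<\infty$ for $1\le k\le K$.
Then along a subsequence there are finite packings
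\[
\emptyset=\cB_0\subset\cB_1\subset\dots\subset\cB_K
\]
such that for $1\le k\le K$ we have $\bx^k\to\cB_k$, and $\cB_k\setminus\cB_{k-1}$ maximizes
\begin{equation}\label{eq:limit}
\sum_{D\in\cC}\big(u_k\,a(D)^2-\kappa\,a(D)\big)
\end{equation}
among all finite packings $\cC$ whose discs are disjoint from those of $\cB_{k-1}$.
\end{theorem}

\begin{proof}
For large $L$, Proposition \ref{prop:clusters} applies in each of the $K$ rounds.

\step1
We claim that there is $a_0>0$ such that for large $L$ and $1\le k\le K$:
\begin{enumerate}
\item[(a)] every cluster of $\bx^{k-1}$ is contained in a cluster of $\bx^k$;
\item[(b)] every party of $\bx^k$ has at least $a_0n$ members;
\item[(c)] every cluster $A$ of $\bx^k$ has $\bar x^k_A=c_A$, and in particular singletons are at home;
\item[(d)] every party $A$ of $\bx^k$ has $I(A)\le N^2/2\pi+O(n)$, where $N=\#A$.
\end{enumerate}
Statements (b)--(d) are trivial for $k=0$.
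We argue by induction, writing $\bx=\bx^{k-1}$ and $\by=\bx^k$.

Suppose a party $S$ of $\bx$ meets several clusters of $\by$.
One of them, say $A$, contains at most half of $S$.
Take $i\in S\cap A$ and $P=S\setminus A$.
By Proposition \ref{prop:clusters}, $|x_l-x_i|\le2r$ and $|y_l-y_i|\le2\sqrt n+2r$ for $l\in P$.
Then \eqref{eq:exchange} gives $\#P=O(\sqrt n)$, whereas $\#P\ge a_0n/2$.
This proves (a).

Consequently, a party of $\by$ either contains a party of $\bx$ or consists of players who start the round at home.
So (b) follows from Theorem \ref{thm:critical}(2).
Statement (c) follows from (a), the induction hypothesis, and $\bar y_A=\bar x_A$.

To prove (d), decompose $A$ into clusters $S$ of $\bx$, of sizes $N_S$.
By \eqref{eq:compare}, $e(A)\le\sum_Se(S)$.
Bound the left side by Proposition \ref{prop:clusters}(3), and the right side by \eqref{eq:collapse} and $I_{\bx}(S)\le4r^2N_S$.
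Since $\tau=1/2\pi+O(1/n)$, the result is
\[
I_{\bx}(A)\le\frac1{2\pi}\Big(N^2-\sum_SN_S^2\Big)+O(n).
\]
By (c) for the previous round,
\[
I(A)=\sum_SI(S)+\sum_SN_S|c_S-c_A|^2\le\sum_SI(S)+I_{\bx}(A).
\]
At most $1/a_0$ of the sets $S$ are parties, and the others have $I(S)=0$.
Thus (d) follows from the induction hypothesis.

\step2
By (d) and \eqref{eq:deficit}, every party satisfies $|U_A\triangle B_A|=O(\sqrt n)$.
Pass to a subsequence along which each round has a constant number of parties, and label them.
We may also assume that the inclusions between parties of different rounds do not depend on $L$, and that each $L^{-1}B_A$ converges to a disc $D_A$.
This disc has positive radius by (b), and
\[
|L^{-1}U_A\triangle D_A|\to0,\qquad \#A/n\to a(D_A).
\]
Hence discs from the same round are disjoint, and $S\subset A$ implies $D_S\subset D_A$.
Each $D_A$ is an open subset of $\overline\Omega$, and thus of $\Omega$.
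Let $\cB_k$ be the packing formed by the discs of round $k$.

We check that $\bx^k\to\cB_k$.
Let $A$ be a party of $\bx^k$ with $D_A=B(c,\rho)$.
Its members stand within $2r$ of $c_A=Lc+o(L)$.
Given $i\in A$, let $S\subset A$ be the first party to which $i$ belonged.
Player $i$ joined $S$ from home, so Proposition \ref{prop:clusters} gives $|i-c_S|\le\sqrt{\#S/\pi}+O(1)$.
Therefore $i/L$ lies within $o(1)$ of $D_S\subset D_A$, uniformly in $i$.
This is the outer inclusion in Definition \ref{def:close}.

For the inner inclusion, let $0<\varepsilon<\rho$ and $i\in\Z^2\cap LB(c,\rho-\varepsilon)$.
For large $L$, the outer inclusion shows that $i$ belongs to no other party of $\bx^k$.
If $i$ were a singleton, it would be at home both before and after round $k$.
Apply \eqref{eq:nash} with $z=x^k_j$ for some $j\in A$.
By Proposition \ref{prop:clusters}(2), $V(z)=(1+o(1))\#A$, so we would get
\[
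-1\le\pi L^2\big((\rho-\varepsilon)^2-\rho^2+o(1)\big).
\]
This is false for large $L$, and hence $i\in A$.

\step3
Call a party of $\bx^k$ \emph{new} if it contains no party of $\bx^{k-1}$.
Let $\cN_k\subset\cB_k$ consist of the discs of the new parties, and let $\cO_k=\cB_k\setminus\cN_k$.
We claim that $\cN_k$ maximizes \eqref{eq:limit} among finite packings $\cC$ whose discs are disjoint from those of $\cO_k$.

Let $W$ be the union of the new parties and the singletons of $\bx^k$.
All players in $W$ start round $k$ at home.
Given $\cC$, reduce the radius of each $D\in\cC$ by a small $\varepsilon>0$ to obtain a disc $D^\varepsilon$.
By Step 2, for large $L$ the sets $\Z^2\cap LD^\varepsilon$ are disjoint subsets of $W$.
Complete them with singletons to a partition of $W$.
Then \eqref{eq:compare} and Lemma \ref{lem:energy} yield
\[
\sum_{D\in\cN_k}f_{u_k}(a(D))\ge\sum_{D\in\cC}f_{u_k}(a(D^\varepsilon)).
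\]
Letting $\varepsilon\to0$ proves the claim.
In particular, deleting a disc from $\cN_k$ cannot increase the sum, so
\begin{equation}\label{eq:viable}
u_k\,a(D)\ge\kappa\qquad\text{for all }D\in\cN_k .
\end{equation}

\step4
It remains to show that $\cO_k=\cB_{k-1}$, i.e.~that the discs neither grow nor merge.
Let $D\in\cO_k$, and let $j\le k-1$ be the first round such that $D$ contains a disc of $\cB_j$.
Every disc of $\cB_j$ lies in a disc of $\cB_k$, so it is either contained in $D$ or disjoint from $D$.
Those contained in $D$, say $D_1,\dots,D_p$, belong to $\cN_j$ by the choice of $j$.
Replacing them by $D$ therefore gives an admissible competitor in Step 3 for round $j$.
Write $a_l=a(D_l)$ and $a=a(D)$.
By \eqref{eq:viable}, $u_j>0$ and
\[
\sum_lf_{u_j}(a_l)=\sum_la_l(u_ja_l-\kappa)\le\sum_la_l(u_ja-\kappa)\le f_{u_j}(a).
\]
Maximality forces equality, so $a_1=a$ and $D=D_1\in\cB_j$.
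The disc of $\cB_{k-1}$ containing $D$ is itself contained in a disc of $\cB_k$, which can only be $D$.
Thus $\cO_k\subset\cB_{k-1}$.
Conversely, each disc of $\cB_{k-1}$ lies in a disc of $\cO_k\subset\cB_{k-1}$, and so coincides with it.
\end{proof}

Theorem \ref{thm:packing} shows that the threshold in Theorem \ref{thm:critical} is sharp up to an additive constant.
Indeed, the empty packing does not maximize \eqref{eq:limit} for $k=1$ once $u_1a(D)>\kappa$ for some disc $D\subset\Omega$.

\subsection{The Apollonian packing}

A \emph{curvilinear triangle} is the bounded open region enclosed between three mutually externally tangent circles, one of which may be a line.
A \emph{corner} is a set similar to
\[
T_0=\{z\in(0,1)^2:|z-(1,1)|>1\}.
\]
We check below that a square, a corner, or a curvilinear triangle $T$ contains a unique largest disc $D_T$, which is tangent to all of its sides.
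Removing $\overline{D_T}$ leaves four corners if $T$ is a square, one corner and two curvilinear triangles if $T$ is a corner, and three curvilinear triangles otherwise.
We call these regions the \emph{children} of $T$.

From now on $\Omega$ is an open square or a curvilinear triangle.
Its \emph{cells} are $\Omega$ and all of its descendants, and its \emph{Apollonian packing} is $\cA=\{D_T:T\text{ is a cell}\}$.
Near a cusp, consecutive discs of $\cA$ have radii whose ratio tends to one.
The next lemma ensures that their formation times nevertheless stay apart.

\begin{lemma}\label{lem:gap}
Every cell $T$ contains a unique largest disc $D_T$.
There is $\sigma=\sigma(\Omega)>0$ such that, of any two disjoint discs in a cell $T$, the smaller one $D'$ satisfies
\[
\frac1{a(D')}\ge\frac1{a(D_T)}+\sigma .
\]
\end{lemma}

\begin{proof}
\step1
Let $T$ be a curvilinear triangle whose sides have curvatures $b_1,b_2\ge0$ and $b_3>0$.
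Set $q=(b_1b_2+b_2b_3+b_3b_1)^{1/2}>0$, and rescale for the moment so that $b_1+b_2=4$.
Invert in the unit circle centered at the point $p$ where the first two sides touch.
These sides become parallel lines at distances $b_1/2$ and $b_2/2$ from $p$.
In suitable coordinates, the image of $T$ is
\[
T'=\{(x,y):x>0,\ |y|<1,\ x^2+y^2>1\},
\]
and $p=(-\xi,\eta)$ with $\xi\ge0$, $b_1=2(1-\eta)$ and $b_2=2(1+\eta)$.
A disc with center $z$ and radius $\rho<|z-p|$ is the image of a disc of curvature $(|z-p|^2-\rho^2)/\rho$.
In particular $b_3=\xi^2+\eta^2-1$, which gives $q=2\xi$.

A disc in $T'$ with center $(x,y)$ and radius $\rho$ satisfies $|y|\le1-\rho$ and $x^2+y^2\ge(1+\rho)^2$, so $x\ge2\sqrt\rho$.
Since $|\eta|\le1$, we also have
\[
(y-\eta)^2-\rho^2\ge(1-|y|)^2-\rho^2+\eta^2-1\ge\eta^2-1 .
\]
The corresponding disc in $T$ therefore has curvature
\[
b\ge\frac{x^2+qx+b_3}{\rho}\ge b_1+b_2+b_3+q\,\frac x\rho .
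\]
Here $x/\rho\ge2/\sqrt\rho\ge2$, and $x/\rho=2$ only for the unit disc centered at $(2,0)$.
That disc corresponds to the disc $D_T$ tangent to all three sides, which has curvature $b_T=b_1+b_2+b_3+2q$ and is thus the unique largest one.

Of two disjoint discs in $T'$, one has $x/\rho\ge9/4$.
This is clear if one radius is at most $3/4$.
Otherwise both centers have $x\ge\sqrt3$ and $|y|\le1/4$, and they are at least $3/2$ apart.
Their first coordinates then differ by at least $\sqrt2$, so one of them exceeds $3$.
It follows that $D'$ has curvature $b'\ge b_T+q/4$, and hence $(b')^2-b_T^2\ge b_Tq/2\ge q^2$.
This inequality is invariant under scaling, so in the original scale
\[
\frac1{a(D')}-\frac1{a(D_T)}\ge\frac{|\Omega|\,q^2}{\pi}.
\]
Passing to a child replaces one of $b_1,b_2,b_3$ by the larger number $b_T$, which increases $q$.
This proves the lemma when $\Omega$ is a curvilinear triangle.

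\step2
Let $\Omega$ be a square.
Its unique largest disc is the inscribed one.
A disc of radius $\rho$ in $T_0$ has center $z\in[\rho,1]^2$, so
\[
1+\rho\le|z-(1,1)|\le\sqrt2(1-\rho).
\]
Thus $\rho\le\theta:=3-2\sqrt2$, with equality exactly for the disc $B((\theta,\theta),\theta)$.
By compactness and uniqueness, there is $\gamma<1$ such that $a(D')\le\gamma a(D_T)$ whenever $T$ is a square or a corner.
Since $a(D_T)\le1$, these cells satisfy the required inequality with the constant $1/\gamma-1$.

The triangular children of the corners are copies of one curvilinear triangle scaled by $\theta^l$, with eight copies for each $l\ge0$.
So $q$ is bounded below on all triangular cells, and Step 1 applies to them.
\end{proof}

For $u\in\R$, define the finite packing
\[
\cA(u)=\{D\in\cA:\kappa/a(D)\le u\}.
\]
We can now prove the main result.

\begin{theorem}\label{thm:apollonian}
Let Assumption \ref{ass} hold, let $\Omega$ be a square or a curvilinear triangle, and let $t_k=ks$ with $0<s<\kappa\sigma(\Omega)$.
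Given $M,\varepsilon>0$, the following holds for all sufficiently large $L$.
In every play, and for every $k$ with $t_k\le t_c+M$, the configuration $\bx^k$ is $\varepsilon$-close to a packing $\cB$ such that
\[
\cA(t_k-t_c-\varepsilon)\subset\cB\subset\cA(t_k-t_c+\varepsilon).
\]
\end{theorem}

\begin{proof}
\step1
By Theorem \ref{thm:critical}, nobody moves while $t_k\le t_c$, and for these rounds we can take $\cB=\emptyset$.
Discard them, and renumber so that round $1$ is the first with horizon greater than $t_c$.
At most $K=\lfloor M/s\rfloor+1$ rounds remain to be considered.

Suppose the theorem fails for a sequence of plays with $L\to\infty$.
Along a subsequence, $t_k-t_c\to u_k=u_0+ks$ for some $u_0\in[-s,0]$, and Theorem \ref{thm:packing} provides packings $\cB_k$ with $\bx^k\to\cB_k$.
To reach a contradiction, it is enough to show that for $0\le k\le K$,
\begin{equation}\label{eq:sandwich}
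\{D\in\cA:\kappa/a(D)<u_k\}\subset\cB_k\subset\cA(u_k).
\end{equation}

\step2
For $k=0$ all three sets are empty.
Assume \eqref{eq:sandwich} for $k-1$.
The disc of a child is strictly smaller than that of its parent.
Hence, if $\cB_{k-1}$ contains the disc of a cell, it also contains the discs of all ancestors of that cell.
Removing the closures of the discs of $\cB_{k-1}$ from $\Omega$ therefore leaves finitely many disjoint cells $T$.
Each of them has $D_T\notin\cB_{k-1}$, and so $\kappa/a(D_T)\ge u_{k-1}$.

Every disc of $\cB_k\setminus\cB_{k-1}$ lies in one of these cells.
If two of them lay in the same cell $T$, then by \eqref{eq:viable} and Lemma \ref{lem:gap} the smaller one $D'$ would satisfy
\[
u_k\ge\frac{\kappa}{a(D')}\ge\frac\kappa{a(D_T)}+\kappa\sigma>u_{k-1}+s=u_k .
\]
So each cell $T$ receives at most one disc.
That disc must be $D_T$: otherwise, replacing it by $D_T$ would increase \eqref{eq:limit}, because $f_{u_k}$ is strictly increasing on the set where $u_ka\ge\kappa$.
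Together with \eqref{eq:viable}, this shows $\cB_k\subset\cA(u_k)$.

Finally, any $D\in\cA\setminus\cB_k$ is disjoint from all discs of $\cB_k$, so it could be added to the maximizer.
Hence $f_{u_k}(a(D))\le0$, i.e.~$\kappa/a(D)\ge u_k$.
This proves \eqref{eq:sandwich}.
\end{proof}

To count the parties we use two known facts about the Apollonian packing of a curvilinear triangle.
First, it covers the triangle up to a null set \cite{KS}.
Second, the number of its discs with curvature less than $b$ is asymptotic to a positive constant times $b^\alpha$ as $b\to\infty$ \cite[Corollary 1.8]{OS}.
Here $\alpha\approx1.3057$ is the Hausdorff dimension of the Apollonian gasket \cite{McM}.

\begin{corollary}\label{cor:count}
In the setting of Theorem \ref{thm:apollonian}, choose a play for each $L$.
Let $Z_L(u)$ be the number of parties and $H_L(u)$ the fraction of players in no party, both taken after the last round with $t_k\le t_c+u$.
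There is $c>0$, depending only on $\Omega$ and $\kappa$, such that as $u\to\infty$,
\[
\limsup_{L\to\infty}Z_L(u)\sim c\,u^{\alpha/2},\qquad\limsup_{L\to\infty}H_L(u)\sim\frac{c\,\kappa\,\alpha}{2-\alpha}\,u^{\alpha/2-1}.
\]
The same holds with $\liminf$ in place of $\limsup$.
\end{corollary}

\begin{proof}
A disc of $\cA$ belongs to $\cA(u)$ exactly when its curvature is at most $(\pi u/\kappa|\Omega|)^{1/2}$.
For a curvilinear triangle, this gives $\#\cA(u)\sim cu^{\alpha/2}$.
For a square, by Step 2 of the proof of Lemma \ref{lem:gap}, the number of discs with curvature less than $b$ is
\[
8\sum_{l\ge0}N_*(\theta^lb)+O(\log b),
\]
where $N_*$ is the counting function of one curvilinear triangle.
Since $N_*(b)/b^\alpha$ is bounded on $(0,\infty)$, dominated convergence gives the same conclusion.
In both cases $\cA$ covers almost all of $\Omega$, so partial summation yields
\[
h(u):=1-\sum_{D\in\cA(u)}a(D)=\int_{(u,\infty)}\frac\kappa v\,d\#\cA(v)\sim\frac{c\,\kappa\,\alpha}{2-\alpha}\,u^{\alpha/2-1}.
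\]
The round in question has $u-s<t_k-t_c\le u$.
Apply Theorem \ref{thm:apollonian} with arbitrarily small $\varepsilon$.
All limit points of $Z_L(u)$ lie between $\#\cA(u-2s)$ and $\#\cA(u+s)$, and all limit points of $H_L(u)$ lie between $h(u+s)$ and $h(u-2s)$.
The corollary follows.
\end{proof}

\section{An example}\label{sec:example}

Let $\Omega=(-1,1)^2$, the planar counterpart of the uniform distribution simulated in \cite{GMMN}.
For the normalized bump function we have $\kappa=\frac1{2\pi}-\frac{r^2}2$.
The table lists the first five waves of parties in the limit $L\to\infty$.
Its entries are calculated from Theorem \ref{thm:apollonian} and the curvature formulas in the proof of Lemma \ref{lem:gap}; they are not the output of a simulation.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Wave & New parties & Curvature & Share of each & Threshold $(t-t_c)/\kappa$ & Still alone\\
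\hline
1 & 1 & $1$ & 78.54\% & 1.27 & 21.46\%\\
\hline
2 & 4 & $(1+\sqrt2)^2$ & 2.31\% & 43.3 & 12.21\%\\
\hline
3 & 8 & $(2+\sqrt2)^2$ & 0.58\% & 173 & 7.59\%\\
\hline
4 & 8 & $(3+\sqrt2)^2$ & 0.21\% & 483 & 5.93\%\\
\hline
5 & 8 & $(4+\sqrt2)^2$ & 0.09\% & 1094 & 5.20\%\\
\hline
\end{tabular}
\end{center}

The population is motionless for about $n/(2\pi s)$ rounds.
Then more than three quarters of it moves to the center in a single round.
All five waves are complete within a number of further rounds that stays bounded as $n$ grows.
Although moving keeps getting cheaper, the central party gains only a vanishing fraction of the population during this time.

\section{Conclusion}\label{sec:conclusion}

We have followed a fragmented planar population through the horizon at which it first forms groups, assuming a small interaction radius and selection by the potential.
In the limit, the parties draw their members from discs, and a slowly growing horizon produces the Apollonian packing of a square or a curvilinear triangle.
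We close with two questions that our arguments leave open.

\subsection{A constant horizon}

If the very first round is played at horizon $t_c+u$, then by Theorem \ref{thm:packing} the limiting packing maximizes $\sum(ua(D)^2-\kappa a(D))$ all at once.
For large $u$ we have not shown that a maximizer is part of $\cA$.
Letting $u\to\infty$ leads to a purely geometric question: does the Apollonian packing of a curvilinear triangle maximize the sum of the fourth powers of the radii?

\subsection{Beyond the critical window}

Our limit theorems keep $t-t_c$ bounded while $n\to\infty$.
Farther from $t_c$ we expect the parties to lose their circular shape and eventually to merge.
It would be interesting to know for which powers $u=n^\beta$ the law $cu^{\alpha/2}$ remains valid, and how large the number of parties becomes before it starts to fall.

\begin{thebibliography}{GMMN23}

\bibitem[BC16]{BC} A.~Blanchet and G.~Carlier. Optimal transport and Cournot--Nash equilibria. \emph{Math. Oper. Res.} 41 (2016).

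\bibitem[BHT09]{BHT} V.~D. Blondel, J.~M. Hendrickx and J.~N. Tsitsiklis. On Krause's multi-agent consensus model with state-dependent connectivity. \emph{IEEE Trans. Automat. Control} 54 (2009).

\bibitem[BPT14]{BPT} D.~P. Bourne, M.~A. Peletier and F.~Theil. Optimality of the triangular lattice for a particle system with Wasserstein interaction. \emph{Comm. Math. Phys.} 329 (2014).

\bibitem[BS05]{BS} G.~Buttazzo and F.~Santambrogio. A model for the optimal planning of an urban area. \emph{SIAM J. Math. Anal.} 37 (2005).

\bibitem[CD22]{CD} A.~Cecchin and F.~Delarue. Selection by vanishing common noise for potential finite state mean field games. \emph{Comm. Partial Differential Equations} 47 (2022).

\bibitem[GMMN23]{GMMN} P.~J. Graber, E.~Matter, R.~Morales and L.~North. Cluster formation in iterated Mean Field Games. arXiv:2311.03502.

\bibitem[HW14]{HW} P.~Hegarty and E.~Wedin. The Hegselmann--Krause dynamics for equally spaced agents. arXiv:1406.0819.

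\bibitem[KO11]{KO} A.~Kontorovich and H.~Oh. Apollonian circle packings and closed horospheres on hyperbolic 3-manifolds. \emph{J. Amer. Math. Soc.} 24 (2011).

\bibitem[KS43]{KS} E.~Kasner and F.~Supnick. The Apollonian packing of circles. \emph{Proc. Nat. Acad. Sci. U.S.A.} 29 (1943).

\bibitem[LL07]{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007).

\bibitem[LP24]{LP} J.-G. Liu and R.~L. Pego. Rigidly breaking potential flows and a countable Alexandrov theorem for polytopes. arXiv:2411.05606.

\bibitem[McM98]{McM} C.~T. McMullen. Hausdorff dimension and conformal dynamics, III: Computation of dimension. \emph{Amer. J. Math.} 120 (1998).

\bibitem[Mel66]{Mel} Z.~A. Melzak. Infinite packings of disks. \emph{Canad. J. Math.} 18 (1966).

\bibitem[MS96]{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games Econom. Behav.} 14 (1996).

\bibitem[OS12]{OS} H.~Oh and N.~Shah. The asymptotic distribution of circles in the orbits of Kleinian groups. \emph{Invent. Math.} 187 (2012). Numbering as in arXiv:1004.2130.

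\bibitem[SW71]{SW} E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

\end{thebibliography}

\end{document}
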